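\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\e{\epsilon}
\def\grad{\nabla}
\def\Fcal{\mathcal{F}}
\def\Xcal{\mathcal{X}}
\def\Ebb{\mathbb{E}}
\def\ghat{\hat{g}}
\def\rhat{\hat{r}}

\title{On the almost sure convergence of Stochastic Optimistic Mirror Descent: a short proof by truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the convergence theorems of Ma, Aeron and Mansour \cite{MAM} for Mirror Descent (MD) and Optimistic Mirror Descent (OMD) in coherent saddle point problems. For strictly coherent problems and sufficiently small step-sizes, their main theorem says that with high probability stochastic OMD eventually stays near one solution. We observe that the Bregman divergence to any solution, truncated at a small level, is a supermartingale up to a summable error. This replaces their estimates on accumulated noise and also proves more: the iterates converge almost surely, and the step-sizes need no smallness condition. Stochastic MD is a special case. We also shorten the proof for exact gradients, and show that a side claim about null-coherent problems needs an extra hypothesis.
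\end{abstract}

\section{Introduction}
We revisit the analysis of MD and OMD begun by Mertikopoulos et al.\ \cite{M} and reworked by Ma, Aeron and Mansour \cite{MAM}. Both concern the problem
\begin{equation}
\min_{x_1\in\Xcal_1}\max_{x_2\in\Xcal_2} f(x_1,x_2),
\tag{SP}
\end{equation}
where $f$ is of class $C^1$ and $\Xcal:=\Xcal_1\times\Xcal_2$ is a compact convex set in a finite-dimensional normed space, with dual norm $\|\cdot\|_*$. Write $\Xcal^*$ for the set of solutions (saddle points) and put $g:=(\grad_{x_1}f,-\grad_{x_2}f)$.

Fix a function $h$ whose gradient is continuous on $\Xcal$ and satisfies $\langle\grad h(x)-\grad h(x'),x-x'\rangle\geq K\|x-x'\|^2$ there, with $K>0$. In \cite{MAM} the gradient is also Lipschitz, which we do not need. The Bregman divergence\footnote{The displayed definition of $D$ in \cite{MAM} has its arguments interchanged. We follow the convention used in the proofs there and in \cite{M}.} and the prox-mapping are
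\[
D(z,x):=h(z)-h(x)-\langle\grad h(x),z-x\rangle,\qquad
P_x(u):=\arg\min_{z\in\Xcal}\{\langle u,x-z\rangle+D(z,x)\}.
\]
The function $D$ is continuous on $\Xcal\times\Xcal$ and vanishes on the diagonal. Integration along a segment gives
\begin{equation}
D(z,x)\geq \frac K2\|z-x\|^2 .
\label{eq:lower}
\end{equation}

\subsection{Variational Inequalities and Coherence}
A point $z\in\Xcal$ solves the Stampacchia inequality (SVI) if $\langle g(z),x-z\rangle\geq0$ for all $x\in\Xcal$. It solves the Minty inequality (MVI) if $\langle g(x),x-z\rangle\geq0$ for all $x\in\Xcal$.

\begin{definition}
\label{def:coh}
Problem (SP) is \textbf{coherent} when the following hold.
\begin{enumerate}
\item The solutions of (SVI) belong to $\Xcal^*$.
\item Some $p\in\Xcal^*$ solves (MVI).
\item For each $z\in\Xcal^*$ there is an $r>0$ such that
\begin{equation}
\langle g(x),x-z\rangle\geq0\quad\text{for all $x\in\Xcal$ with }\|x-z\|\leq 2r.
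\label{eq:local}
\end{equation}
\end{enumerate}
A coherent problem is \textbf{strictly coherent} if $\langle g(x),x-p\rangle>0$ on $\Xcal\setminus\Xcal^*$, and \textbf{null-coherent} if $\langle g(x),x-p\rangle=0$ on $\Xcal$.
\end{definition}

In \cite[Definition 1]{MAM}, the inequality in \eqref{eq:local} is required whenever $D(z,x)\leq\e_0$, with one $\e_0>0$ for all $z$. By continuity of $D$ that implies Condition 3, so every problem considered there is covered here.

\subsection{Mirror Descent Algorithms}
The step-sizes $\gamma_n\geq0$ are deterministic, $X_1\in\Xcal$, and $G$ is a finite constant.

\medskip
\noindent\textbf{Mirror Descent (MD)}: The update is $X_{n+1}=P_{X_n}(-\gamma_n\rhat_n)$, where
\begin{equation}
\Ebb[\rhat_n\mid X_1,\dots,X_n]=g(X_n),\qquad \Ebb[\|\rhat_n\|_*^2\mid X_1,\dots,X_n]\leq G^2.
\label{eq:oracleMD}
\end{equation}

\noindent\textbf{Optimistic Mirror Descent (OMD)}: The update is
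\[
Y_n=P_{X_n}(-\gamma_n\ghat_n),\qquad X_{n+1}=P_{X_n}(-\gamma_n\rhat_n).
\]
With $\Fcal_n:=\sigma(X_1,\dots,X_n,Y_1,\dots,Y_{n-1})$, we assume
\begin{equation}
\Ebb[\rhat_n\mid\Fcal_n,Y_n]=g(Y_n),\qquad
\Ebb[\|\rhat_n\|_*^2\mid\Fcal_n,Y_n]\leq G^2,\qquad
\Ebb[\|\ghat_n\|_*^2\mid\Fcal_n]\leq G^2.
\label{eq:oracle}
\end{equation}
These are the assumptions of \cite{MAM}, except that $\ghat_n$ need not be an unbiased estimate of $g(X_n)$. By exact gradients we mean $\ghat_n=g(X_n)$ and $\rhat_n=g(Y_n)$.

\section{Main Results}
The theorems are numbered as in \cite{MAM}. The principal one is Theorem~\ref{thm:SOMD}.

We begin with \textbf{coherent problems} and exact gradients. Here we keep the outline of \cite{MAM} and remove two of its ingredients, the Lipschitz estimates for the prox-mapping and the comparison of $D(x^*,Y_n)$ with $D(x^*,X_n)$. The first is avoided by the standard device of taking limits in an optimality condition; see, e.g., \cite[Lemma 5]{Orabona}.

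\begin{theorem}[{Cf.\ \cite[Theorem 1]{MAM}}]
\label{thm:OMD}
Let (SP) be coherent, let $g$ be $L_g$-Lipschitz, and let
\[
0<\limsup_{n}\gamma_n\leq\sup_n\gamma_n<K/L_g.
\]
Then the iterates $X_n$ of OMD with exact gradients converge to some $x^*\in\Xcal^*$, and $D(x^*,X_n)$ is non-increasing from some index on.
\end{theorem}

We turn to \textbf{strictly coherent problems} and stochastic gradients. Almost sure convergence was asserted in \cite{M}. Ma, Aeron and Mansour found the argument incomplete and replaced the assertion by the following one. Given $\e>0$ and $\delta\in(0,1)$, the event
\begin{equation}
\big\{\exists\, n_0\in\mathbb N,\ \exists\, z\in\Xcal^*:\ D(z,X_n)\leq\e\ \text{ for all }n\geq n_0\big\}
\label{eq:event}
\end{equation}
has probability at least $1-\delta$, provided that $\sum_n\gamma_n=\infty$ and that $\sum_n\gamma_n^2$ is below a threshold depending on $\e$ and $\delta$. For OMD the threshold is $\frac{\delta}{3\sigma^2}\min\{\e^2/\mathrm{diam}(\Xcal)^2,\,K\e\}$, where $\sigma^2>0$ bounds the noise variance. We assume only
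\begin{equation}
\sum_n\gamma_n=\infty,\qquad\sum_n\gamma_n^2<\infty.
\label{eq:steps}
\end{equation}
For \textbf{null-coherent problems}, \cite[Theorem 2(b)]{MAM} states that $\Ebb[D(p,X_n)]$ is non-decreasing under MD. The argument there treats the prox step as unconstrained. Part (b) below supplies a hypothesis that justifies this.

\begin{theorem}[{Cf.\ \cite[Theorem 2]{MAM}}]
\label{thm:SMD}
Let $X_n$ be the iterates of MD under \eqref{eq:oracleMD}.
\begin{enumerate}
\item[(a)] If (SP) is strictly coherent and \eqref{eq:steps} holds, then both conclusions of Theorem~\ref{thm:SOMD} hold.
\item[(b)] If (SP) is null-coherent and $X_2,X_3,\dots$ lie almost surely in the relative interior of $\Xcal$, then $\Ebb[D(p,X_n)]$ is non-decreasing. Without the hypothesis on the iterates this can fail.
\end{enumerate}
\end{theorem}

\begin{theorem}[{Strengthened from \cite[Theorem 3]{MAM}}]
\label{thm:SOMD}
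Let (SP) be strictly coherent, and let $X_n$ be the iterates of OMD under \eqref{eq:oracle} and \eqref{eq:steps}. Then for every $\e>0$ the event \eqref{eq:event} has probability one. Moreover, $X_n$ converges almost surely to a random point of $\Xcal^*$.
\end{theorem}

\begin{remark}[What is simpler]
\normalfont
A solution $z$ controls the iterates only while they are near $z$. The proof in \cite{MAM} therefore shows that they do not escape. After three martingale convergence arguments and a recurrence argument by contradiction, it uses three maximal inequalities, a union bound, and an induction that confines both $X_n$ and $Y_n$. We allow the iterates to escape and follow $\min\{D(z,X_n),\rho\}$ for a small $\rho$. Below the level $\rho$ the local inequality \eqref{eq:local} controls the drift, and at the level $\rho$ the process cannot increase. No sum of noise terms appears. The only martingale result needed, and it is used once, is Doob's theorem that a nonnegative supermartingale converges almost surely to a finite limit \cite[Chapter 11]{Williams}.
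\end{remark}

\begin{remark}[Earlier work]
\normalfont
The closest short argument we know is that of Zhou et al.\ \cite[Theorem 4.1]{Zhou} for lazy mirror descent in minimization. It uses an almost-supermartingale (cf.\ \cite{RS}) and assumes that \emph{every} solution solves (MVI) globally. For solutions that do so only locally, those authors appeal to their high-probability analysis \cite[Section 5]{Zhou}, which \cite{MAM} also follows. Global conditions likewise underlie the almost sure results for stochastic extragradient in \cite{KS} and \cite[Theorem 4.1]{YL}.

Our two devices have classical antecedents. Truncation is a variant of stopping a Lyapunov function when it leaves a sublevel set \cite{Kushner}; unlike the stopped process, the truncated one keeps track of later returns. Reduction to countably many solutions is standard for stochastic quasi-Fej\'er sequences \cite[Proposition 2.3]{CP}, where the descent inequality is global. Our contribution is to combine them for coherent problems.
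\end{remark}

\section{Conclusions and Future Work}
Truncating the Bregman divergence gives a short proof of the stochastic convergence theorems of \cite{MAM} and recovers, in their setting, the almost sure convergence asserted in \cite{M}. Like the statements in \cite{MAM}, ours give no bound on the index $n_0$ in \eqref{eq:event}. It would be useful to obtain one from a growth condition on $\langle g(x),x-p\rangle$.

\newpage
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:OMD}}
We first derive the usual mirror-prox inequality, which goes back to Nemirovski \cite{Nem} and is quoted as Lemma 3 in \cite{MAM}. The first-order optimality condition for $y=P_x(-u)$ is
\begin{equation}
\langle u+\grad h(y)-\grad h(x),z-y\rangle\geq0\quad\text{for all }z\in\Xcal,
\label{eq:opt}
\end{equation}
and expanding the definition of $D$ gives, for all $x,y,z\in\Xcal$,
\begin{equation}
\langle\grad h(y)-\grad h(x),z-y\rangle=D(z,x)-D(z,y)-D(y,x).
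\label{eq:three}
\end{equation}

\begin{lemma}
\label{lem:step}
Let $x,z\in\Xcal$, $y=P_x(-u)$ and $w=P_x(-v)$. Then
\[
D(z,w)\leq D(z,x)-\langle v,y-z\rangle-\frac K2\|y-x\|^2+\frac1{2K}\|v-u\|_*^2 .
\]
\end{lemma}
\begin{proof}
We have
\begin{align*}
\langle v,w-z\rangle&\leq D(z,x)-D(z,w)-D(w,x),\\
\langle u,y-w\rangle&\leq D(w,x)-D(w,y)-D(y,x),\\
\langle v-u,y-w\rangle&\leq \tfrac1{2K}\|v-u\|_*^2+D(w,y).
\end{align*}
The first two lines come from \eqref{eq:opt} and \eqref{eq:three}, and the third from Young's inequality and \eqref{eq:lower}. Add them and apply \eqref{eq:lower} to $D(y,x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:OMD}]
Put $c:=(K^2-L_g^2\sup_n\gamma_n^2)/(2K)>0$. By Lemma~\ref{lem:step} and the Lipschitz bound on $g$, for every $z\in\Xcal$,
\begin{equation}
D(z,X_{n+1})\leq D(z,X_n)-\gamma_n\langle g(Y_n),Y_n-z\rangle-c\|Y_n-X_n\|^2.
\label{eq:det}
\end{equation}
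Summing with $z=p$ shows that $\|Y_n-X_n\|\to0$. Take a subsequence along which $\gamma_n\to\gamma>0$ and $X_n\to x^*\in\Xcal$. Along it, \eqref{eq:opt} with $(x,y,u)=(X_n,Y_n,\gamma_ng(X_n))$ yields in the limit $\gamma\langle g(x^*),z-x^*\rangle\geq0$ for all $z\in\Xcal$. Hence $x^*\in\Xcal^*$ by Condition 1.

Let $r$ satisfy \eqref{eq:local} for $z=x^*$. Choose $n_0$ in the subsequence so large that $D(x^*,X_{n_0})\leq Kr^2/2$ and $\|Y_n-X_n\|\leq r$ for all $n\geq n_0$. If $n\geq n_0$ and $D(x^*,X_n)\leq Kr^2/2$, then $\|Y_n-x^*\|\leq2r$ by \eqref{eq:lower}, so \eqref{eq:local} and \eqref{eq:det} give $D(x^*,X_{n+1})\leq D(x^*,X_n)$. By induction, $D(x^*,X_n)$ is non-increasing for $n\geq n_0$. It tends to $0$ along the subsequence, hence along the whole sequence, and $X_n\to x^*$ by \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:SMD}}
\begin{proof}
(a) MD is OMD with $\ghat_n=0$, since then $Y_n=X_n$ and \eqref{eq:oracle} reduces to \eqref{eq:oracleMD}. So Theorem~\ref{thm:SOMD} applies.

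(b) The positive part is the computation of \cite{M,MAM}. If $y$ is in the relative interior of $\Xcal$, then \eqref{eq:opt} is an equality for all $z\in\Xcal$. Apply this to $y=X_{n+1}$ with $z=p$ and with $z=X_n$, subtract, and use \eqref{eq:three}:
\[
D(p,X_{n+1})-D(p,X_n)=D(X_n,X_{n+1})-\gamma_n\langle\rhat_n,X_n-p\rangle .
\]
The first term on the right is nonnegative. The second has mean zero by \eqref{eq:oracleMD} and null-coherence.

For a counterexample without the hypothesis, take $f(x_1,x_2)=x_1x_2$ on $[-1,1]^2$ and $h=\frac12\|\cdot\|_2^2$. Then $g(x)=(x_2,-x_1)$, so $\langle g(x),x\rangle=0$. The origin is the only saddle point and the only solution of (SVI), so the problem is null-coherent with $p=0$. From $X_1=(1,1)$, an exact step with $0<\gamma_1<1$ projects $(1-\gamma_1,1+\gamma_1)$ to $X_2=(1-\gamma_1,1)$. Thus $D(p,X_2)<D(p,X_1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:SOMD}}
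\begin{proof}
Write $\Ebb_n:=\Ebb[\,\cdot\mid\Fcal_n]$ and $C:=2G^2/K$. For a fixed $z\in\Xcal$, put
\[
A_n(z):=\gamma_n\langle g(Y_n),Y_n-z\rangle+\frac K2\|Y_n-X_n\|^2 .
\]
By \eqref{eq:oracle} and the tower property, $\Ebb_n\langle\rhat_n,Y_n-z\rangle=\Ebb_n\langle g(Y_n),Y_n-z\rangle$ and $\Ebb_n\|\rhat_n-\ghat_n\|_*^2\leq4G^2$. So Lemma~\ref{lem:step} with $x=X_n$, $u=\gamma_n\ghat_n$ and $v=\gamma_n\rhat_n$ gives
\begin{equation}
\Ebb_n D(z,X_{n+1})\leq D(z,X_n)-\Ebb_nA_n(z)+C\gamma_n^2 .
\label{eq:drift}
\end{equation}
We deduce the theorem from \eqref{eq:drift} in three steps.

\medskip
\noindent\textbf{(i) Almost surely, $\{X_n\}_n$ has a cluster point in $\Xcal^*$.}
Both terms of $A_n(p)$ are nonnegative. Taking expectations in \eqref{eq:drift} and summing,
\[
\Ebb\sum_nA_n(p)\leq\Ebb D(p,X_1)+C\sum_n\gamma_n^2<\infty .
\]
Hence almost surely $\|Y_n-X_n\|\to0$ and, because $\sum_n\gamma_n=\infty$, also $\liminf_n\langle g(Y_n),Y_n-p\rangle=0$. By compactness and continuity, $\{X_n\}_n$ then has a cluster point $x^*$ with $\langle g(x^*),x^*-p\rangle=0$. Strict coherence gives $x^*\in\Xcal^*$.

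\medskip
\noindent\textbf{(ii) The truncated divergence converges.}
Fix $z\in\Xcal^*$ and an $r>0$ satisfying \eqref{eq:local}, and set
\[
\rho:=Kr^2/2,\qquad W_n:=\min\{D(z,X_n),\rho\}.
\]
Since $\gamma_n\to0$, there is a deterministic $N$ such that $\gamma_n|\langle g(x),x-z\rangle|\leq\rho$ for all $x\in\Xcal$ and $n\geq N$. We claim that
\begin{equation}
\Ebb_nW_{n+1}\leq W_n+C\gamma_n^2\qquad\text{for }n\geq N.
\label{eq:super}
\end{equation}
On the $\Fcal_n$-measurable event $\{D(z,X_n)\geq\rho\}$ this holds because $W_{n+1}\leq\rho=W_n$. On its complement, $\|X_n-z\|<r$ by \eqref{eq:lower}, and there are two cases.
\begin{itemize}
\item If $\|Y_n-X_n\|\leq r$, then both terms of $A_n(z)$ are nonnegative, by \eqref{eq:local}.
\item If $\|Y_n-X_n\|>r$, then the first term is at least $-\rho$ and the second exceeds $\rho$.
\end{itemize}
So $A_n(z)\geq0$ on the complement, where \eqref{eq:drift} now gives $\Ebb_nW_{n+1}\leq\Ebb_nD(z,X_{n+1})\leq W_n+C\gamma_n^2$. This proves \eqref{eq:super}. Therefore $W_n+C\sum_{k\geq n}\gamma_k^2$, $n\geq N$, is a nonnegative supermartingale, and $W_n$ converges almost surely.

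\medskip
\noindent\textbf{(iii) Conclusion.}
The cluster point in (i) is random, so we apply (ii) to countably many fixed solutions. Let $\e>0$. For each $z\in\Xcal^*$, choose $r$ in (ii) so small that the level $\rho=\rho_z$ is at most $\e$. Let $U_z$ be an open neighborhood of $z$ in $\Xcal$ on which $D(z,\cdot)\leq\rho_z/2$. Since $\Xcal$ has a countable base, there is a countable set $Z\subset\Xcal^*$ with $\Xcal^*\subset\bigcup_{z\in Z}U_z$.

Almost surely, (i) holds and the convergence in (ii) holds for every $z\in Z$. For such an outcome, the cluster point $x^*$ lies in some $U_z$ with $z\in Z$, so $X_n\in U_z$ infinitely often. The limit of $\min\{D(z,X_n),\rho_z\}$ is then at most $\rho_z/2$, which forces
\[
D(z,X_n)<\rho_z\leq\e\quad\text{for all large }n.
\]
Thus \eqref{eq:event} has probability one.

Finally, on the event \eqref{eq:event} we have $\|X_n-X_m\|\leq2\sqrt{2\e/K}$ for all large $m,n$, by \eqref{eq:lower}. Taking $\e=1,\frac12,\frac13,\dots$ shows that $\{X_n\}_n$ is almost surely a Cauchy sequence. Its limit is the cluster point $x^*\in\Xcal^*$.
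\end{proof}

\end{document}
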